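\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Simultaneous Confidence Bands for Fixed Effects Panels with Individual-Specific Error Processes:\\ A Sharp Threshold at Seven Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simultaneous confidence bands for the nonparametric component of a partially linear panel model with fixed effects, when each of the $n$ individuals has its own unknown error process. Given the regressors, the errors must have stationary increments. No moments are needed, and neither the serial dependence nor the spread of noise levels across individuals is restricted. We assume that the parameters lie in known H\"older and Euclidean balls, that the regressors are bounded with a joint law comparable to a product measure, and that the average precision of the errors varies with the regressors by at most a constant factor. With seven or more periods, we construct a band with finite-sample coverage whose width is at most a constant times an oracle width. The oracle width is the minimax width for serially independent Gaussian errors when all individual variances and fixed effects are known. With five or six periods the factor is at most a power of $\log n$, and no method keeps it bounded. With four or fewer periods it is, in the worst case, at least a power of $n$. The construction is not computationally efficient.
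\end{abstract}

\noindent{\footnotesize{\it MR Subject Classification:} 62G15; 62G08; 62C20}

\section{Introduction}

Semiparametric panel models let a regression function have an unknown shape while allowing individuals to differ in unobserved ways. Estimation with fixed effects was studied by Baltagi and Li (2002), Su and Ullah (2006) and Henderson, Carroll and Li (2008), among others. We work with the partially linear model
\begin{equation}\label{model}
Y_{it}=X_{it}^{\top}\beta+g(Z_{it})+\alpha_i+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.
\end{equation}
Here $X_{it}\in\R^p$, $Z_{it}\in[0,1]^d$, the function $g$ has smoothness $s$, and $T$ is fixed. The effects $\alpha_i$ may depend on the regressors in any way. The errors need not have a mean, so we fix the level of $g$ by $\int g=0$.

A simultaneous confidence band describes the uncertainty about the whole of $g$. Li, Peng and Tong (2013) gave bands for the model without $X_{it}$. Yang, Yang and Li (2017) treated model (\ref{model}) with $d=1$ and $s=2$, using an extreme value limit and a bootstrap, and Korolev (2026) describes spline-based bands. Yang, Yang and Li (2017) point to the conditional variance as one of the main obstacles, because it is hard to estimate in the presence of fixed effects.

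The variance matters for efficiency as well as for calibration. Individuals who differ in level usually also differ in volatility and persistence. The width of an unweighted least squares band is governed by the average of the individual variances $\sigma_i^2$. If these variances were known, it would be governed by the average of the precisions $\sigma_i^{-2}$, which can give an arbitrarily large gain. But $\sigma_i$ is a second incidental parameter, and under serial dependence so is the whole law of $(V_{i1},\dots,V_{iT})$. None of these can be estimated consistently with fixed $T$. We ask whether a band can nevertheless be as narrow as if the variances were known, and how many periods this takes.

Earlier answers concern finite-dimensional parameters and errors without serial dependence. Neyman and Scott (1948) studied a common mean of Gaussian samples with different variances, and the need for three observations per sample is already visible in their estimating equation. The finite-sample theory was developed by Chierichetti et al.\ (2014), Liang and Yuan (2020), Pensia, Jog and Loh (2022) and Han, Shetty and Shkrob (2026); see Compton and Schramm (2026) for linear regression. The closest result is due to Compton and Valiant (2024). For spherical Gaussian vectors in dimension two, they attain the known-variance rate up to logarithmic factors, apart from the contribution of the most precise observation. In panels, a standard assumption that permits serial dependence is time homogeneity, that is, stationarity of the errors given the regressors (Manski, 1987; Chernozhukov et al., 2013; Khan and Tamer, 2026). It provides no Gaussian shape, no symmetry and no exchangeability. We know of no earlier result on attaining known-variance accuracy under an assumption of this kind.

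In this paper we assume that the increments of the errors are stationary given the regressors. This allows individual-specific tails and autocorrelations, unit roots and individual linear trends. Our other conditions, stated in Section 2.3, are known bounds on the parameters, a bounded design comparable to a product measure, and a bound on how much the average precision depends on the regressors. Under these conditions, the worst-case price of not knowing the error processes has three regimes.
\begin{center}
\begin{tabular}{ll}
\hline
Periods & Attainable width divided by the oracle width\\
\hline
$T\le4$ & at least a power of $n$\\
$T=5,6$ & unbounded, but at most a power of $\log n$\\
$T\ge7$ & bounded\\
\hline
\end{tabular}
\end{center}
For example, suppose that an unknown group of about $m$ individuals has errors of variance at most one, and that the others are arbitrarily noisy. With seven periods our band has width $O\{(\log m/m)^{s/(2s+d)}\}$, however large $n/m$ is. With six periods there are examples in which $m\to\infty$ and no estimator is consistent.

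The number seven comes from a dimension count. There are $T-j$ windows of $j$ consecutive increments, and they all have the same law. An incorrect regression function shifts these windows by different vectors. To escape detection, their common law on $\R^j$ must be nearly invariant under $T-j-1$ translations. The largest number of independent directions obtained in this way is
\[
\max_j\min(j,T-j-1)=\lfloor (T-1)/2\rfloor .
\]
In one or two dimensions a nearly invariant law can have a large density near the origin, and the noisy individuals can then hide the precise ones. In three dimensions Hardy's inequality prevents this.

Section 2 constructs the band and states its properties. Section 3 treats panels with at most six periods, and Section 4 gives examples and limitations. All proofs of the theorems are in the Appendix.

\section{Estimation procedure and finite-sample properties}

\subsection{Estimation procedure}

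Write $U_{it}=(X_{it},Z_{it})$, and let $U_i$, $Y_i$, $V_i$ collect the values of individual $i$. The Euclidean norm is $|\cdot|$, the unit vectors are $e_j$, and $\one$ is a vector of ones. For $s>0$, let $\|f\|_{C^s}$ be the maximum of the sup norms of the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ and the H\"older constants, with exponent $s+1-\lceil s\rceil$, of those of the highest order. Put $\gamma=d/s$ and
\[
\mathcal G=\Big\{f:\|f\|_{C^s}\le L,\ \int f=0\Big\},\qquad \Theta=\{|\beta|\le L\}\times\mathcal G .
\]
For $\theta=(\beta,g)$ let $\mu_\theta(x,z)=x^\top\beta+g(z)$ on $\{|x|\le1\}\times[0,1]^d$. Such functions are applied to $U_i$ coordinatewise.

Let $n\ge3$ and $T\ge5$. If $T\ge7$, set $b=4$ and $\lambda=1/9$. If $T=5,6$, set $b=3$ and $\lambda=1/(9\log n)$. We use only the first $2b-1$ periods and discard any others.

The main ingredient is a score built from overlapping windows. Let $Q=I_b-\one\one^\top/b$, and for $x\in\R^{2b-1}$ let
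\[
Q_jx=Q(x_{b+1-j},\dots,x_{2b-j})^\top,\qquad j=1,\dots,b .
\]
The middle period $b$ occupies position $j$ in window $j$. For $y\in\R^b$ put $\omega(y)=(1+|y|^2)^{-1}$ and
\[
\phi(y)=\omega(y)\,y\quad(b=4),\qquad
\phi(y)=\Big\{\omega(y)-\tfrac12\omega(y)^{1+1/\log n}\Big\}y\quad(b=3).
\]
The first of these is the vector field familiar from Hardy's inequality and from Stein (1956). Define
\begin{equation}\label{psi}
\psi(x)=\frac1b\sum_{j=1}^b\phi_j(Q_jx),\qquad w(x)=\frac1b\sum_{j=1}^b\omega(Q_jx).
\end{equation}
Let $\eps=\eps_0\lambda$, where $\eps_0$ is a small absolute constant fixed in the proof of Lemma \ref{lem1}. For $a\ne0$ set
\begin{equation}\label{F}
F(x)=1+\eps^2\psi(x)-\tfrac12\lambda\eps^3w(x),\qquad F_a(x)=F(\eps x/a).
\end{equation}
The factor $F_a$ lies in $[1/2,2]$. It is unchanged when a multiple of $\one$ is added to $x$, so it removes the fixed effects. Products of these factors tend to be small at the true errors, and large when the middle residual is shifted by about $a$. Such products are used as in testing by betting (Waudby-Smith and Ramdas, 2024).

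We first build a pilot estimator from the individuals in $I_1=\{1,\dots,\lfloor n/2\rfloor\}$. It is obtained from tests over nets, in the manner of Le Cam (1973) and Birg\'e (1983). For $k\ge0$, let $\mathcal H_k$ be a $2^{-k}$-net of minimal size, in the sup norm, of $\{\mu_\theta-\mu_{\theta'}:\theta,\theta'\in\Theta\}$. Put $D_k=\log|\mathcal H_k|+k+1$. For $h\in\mathcal H_k$ let $a_i(h)=h(U_{ib})-h(U_{i1})$. We call individual $i$ \emph{selected} for $(k,h)$ if
\begin{equation}\label{select}
\max_{t\ne b}|h(U_{it})-h(U_{i1})|+2^{-k}\le\eps|a_i(h)|/3 .
\end{equation}
For such an individual, $h(U_i)$ is nearly a constant plus a spike in the middle period. The pilot $\tilde\theta=(\tilde\beta,\tilde g)$ is a measurable minimizer over $\vartheta\in\Theta$ of
\begin{equation}\label{pilot}
\Gamma(\vartheta)=\sup_{k\ge0,\,h\in\mathcal H_k}\Big\{\sum_{i\in I_1\ \rm selected}\log F_{a_i(h)}\big(Y_i-\mu_\vartheta(U_i)\big)-D_k\Big\}.
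\end{equation}
One exists because $\Theta$ is compact in the sup norm and $\Gamma$ is a countable supremum of continuous functions.

\subsection{Simultaneous confidence band for the nonparametric function}

The band uses the remaining individuals, indexed by $I_2$. It inverts local tests at all scales, as in D\"umbgen (2003) and Davies, Kovac and Meise (2009). For a candidate $f$, define residuals $R_i(f)$ by
\[
R_{ib}(f)=Y_{ib}-X_{ib}^\top\tilde\beta-f(Z_{ib}),\qquad R_{it}(f)=Y_{it}-\mu_{\tilde\theta}(U_{it})\quad(t\ne b).
\]
Let $\rho_k=10L(1-\eps/2)^k$ for $k\ge0$. Let $\mathcal J_k$ be the partition of $[0,1]^d$ into cubes of side $1/\lceil A\eps^{-1/\min(s,1)}\rho_k^{-1/s}\rceil$. The constant $A=A(d,s,L)\ge1$ is so large that
\begin{equation}\label{osc}
\|f\|_{C^s}\le10L,\ \|f\|_\infty\le\rho_k\quad\Longrightarrow\quad\sup_{z,z'\in J}|f(z)-f(z')|\le\eps\rho_k/2\quad\text{for all }J\in\mathcal J_k .
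\end{equation}
Such an $A$ exists by the H\"older condition if $s\le1$. If $s>1$, it exists by the case $j=1$ of the interpolation inequality
\begin{equation}\label{interp}
\|D^jf\|_\infty\le C(d,s)\,\|f\|_\infty^{1-j/s}\|f\|_{C^s}^{j/s},\qquad 0<j<s .
\end{equation}
Put $E_k=\log(2|\mathcal J_k|)+k+1$. Given $\tau\ge1$, let $\widehat{\mathcal F}$ be the set of all $f$ with $\|f\|_{C^s}\le5L$ such that
\begin{equation}\label{tests}
\sum_{i\in I_2:\,Z_{ib}\in J}\log F_{a}\big(R_i(f)\big)\le E_k+\tau\qquad\text{for all }k\ge0,\ J\in\mathcal J_k,\ a=\pm\rho_k .
\end{equation}
The band is
\begin{equation}\label{band}
\hat g_-(z)=\inf_{f\in\widehat{\mathcal F}}\Big\{f(z)-\int f\Big\},\qquad
\hat g_+(z)=\sup_{f\in\widehat{\mathcal F}}\Big\{f(z)-\int f\Big\},
\end{equation}
with $\hat g_\pm=0$ if $\widehat{\mathcal F}$ is empty. It involves no bandwidth selection and no estimate of a bias, a variance or an autocovariance.

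\subsection{Finite-sample properties}

Let $S_i=|Q(V_{i1},\dots,V_{ib})^\top|$ be the spread of the first $b$ errors. The average precision at resolution $r>0$ is
\[
q(r)=E\,\frac{r^2}{r^2+S_i^2}.
\]
We use the following conditions, in which $\kappa\ge1$ is a constant.

\medskip
(C1) The triples $(U_i,\alpha_i,V_i)$ are i.i.d., $|X_{it}|\le1$, and $(\beta,g)\in\Theta$.

(C2) Given $U_i$, the increments $V_{i,t+1}-V_{it}$ are stationary: the joint law of consecutive increments does not depend on their starting period.

(C3) The law of $U_i$ has a density between $1/\kappa$ and $\kappa$ with respect to $\nu^{\otimes T}$. Here $\nu$ is an unknown law for $(X,Z)$ under which $Z$ is uniform, and $\nu\{|v^\top X-h(Z)|\ge|v|/\kappa\}\ge1/\kappa$ for all $v\in\R^p$ and all measurable $h$.

(C4) For every $r>0$, $\ q(r)/\kappa\le E\{r^2/(r^2+S_i^2)\mid U_i\}\le\kappa q(r)$ almost surely.

\medskip
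Mixtures of stationary laws are stationary. Condition (C2) therefore allows every individual to have a latent type that determines its entire error process. Condition (C4) limits only how the noise level depends on the regressors. It holds, for example, if $V_i=c(U_i)V_i^0$, where $c$ is bounded away from zero and infinity and $V_i^0$ is independent of $U_i$ with any law. All laws may depend on $n$.

Define
\begin{equation}\label{rate}
r_n(\tau)=\inf\{r\in(0,1]:nr^\gamma q(r)\ge\tau+\log(1/r)\},
\end{equation}
with $\inf\emptyset=1$. Since $q$ is nondecreasing, $r_n(\tau)\le\tau^{1/\gamma}r_n(1)$.

\begin{theorem}\label{thm1}
Assume (C1)--(C4) and $T\ge5$. There is a constant $C$, depending only on $(p,d,s,L,\kappa)$, with the following property. Let $K_n=C$ if $T\ge7$, and $K_n=C(\log n)^C$ if $T=5,6$. Then for all $n\ge3$ and $\tau\ge1$,
\[
P\Big\{\hat g_-\le g\le\hat g_+\text{ on }[0,1]^d\ \text{ and }\ \|\hat g_+-\hat g_-\|_\infty\le K_n\,r_n(\tau)\Big\}\ge1-4e^{-\tau/K_n}.
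\]
\end{theorem}

To compare with known variances, let $\sigma_i\in(0,\infty]$ be a latent noise level. Put $q_\sigma(r)=E\{r^2/(r^2+\sigma_i^2)\}$, and let $r_n^\sigma$ be defined as $r_n(1)$ with $q_\sigma$ in place of $q$.

\begin{corollary}\label{cor1}
Assume (C1)--(C4), $T\ge5$, and $E\{(V_{i,t+1}-V_{it})^2\mid\sigma_i\}\le4\sigma_i^2$ for all $t$; the last condition holds if $E(V_{it}^2\mid\sigma_i)\le\sigma_i^2$. For $\alpha\in(0,1)$ take $\tau=K_n\log(4/\alpha)$. With probability at least $1-\alpha$, the band covers $g$ and its width is at most
\[
C'r_n^\sigma\quad(T\ge7),\qquad\qquad C'(\log n)^{C'}r_n^\sigma\quad(T=5,6),
\]
where $C'$ depends only on $(p,d,s,L,\kappa,\alpha)$.
\end{corollary}

Indeed, $S_i^2\le\sum_{t\le b}(V_{it}-V_{i2})^2$ gives $E(S_i^2\mid\sigma_i)\le24\sigma_i^2$. Jensen's inequality yields $q\ge q_\sigma/24$, and hence $r_n(1)\le24^{1/\gamma}r_n^\sigma$.

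The next theorem shows that $r_n^\sigma$ is the oracle width, for every distribution of the noise levels. Its proof adapts the usual independent-bumps argument for sup-norm rates (Stone, 1982).

\begin{theorem}\label{thm2}
Let $U_i\sim\nu^{\otimes T}$ and $V_i=\sigma_i\xi_i$, where $\xi_i\sim N(0,I_T)$, $\sigma_i\in(0,\infty)$ has any law, and $U_i,\sigma_i,\xi_i$ are independent. There is $c=c(d,s,L,T)>0$ such that every estimator $\hat g$, even one that uses $\beta$ and all the $\alpha_i$ and $\sigma_i$, satisfies
\[
\sup_{g\in\mathcal G}P\{\|\hat g-g\|_\infty\ge c\,r_n^\sigma\}\ge3/4 .
\]
Hence, for some $g\in\mathcal G$, any band with coverage $1-\alpha$ over $\mathcal G$ has width at least $c\,r_n^\sigma$ with probability at least $3/4-\alpha$.
\end{theorem}

\begin{remark}
The construction depends on $\kappa$ only through the choice of $\tau$. If $\kappa$ is unknown and $T\ge7$, one can take $\tau=\log n$. The coverage then tends to one uniformly over (C1)--(C4). The order of the width bound is unchanged whenever $r_n(1)\le n^{-c}$ for a fixed $c>0$. Some knowledge of the smoothness is unavoidable for bands of this kind (Low, 1997).
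\end{remark}

\begin{remark}
The envelopes of the $j$th derivatives of the members of $\widehat{\mathcal F}$ give bands for the derivatives of $g$, for $0<j<s$. On the event constructed in the proof of Theorem \ref{thm1}, they cover simultaneously. By (\ref{interp}), their widths are $O[\{K_nr_n(\tau)\}^{1-j/s}]$.
\end{remark}

\section{Panels with at most six periods}

The constant factor in Corollary \ref{cor1} cannot be obtained with fewer than seven periods, by any method. This remains true if the errors themselves are stationary and have all moments.

\begin{theorem}\label{thm3}
There is an absolute constant $C_0$ with the following property. Let $2\le T\le6$, let $\nu$ be as in (C3), let $g_1\in\mathcal G$ satisfy $\|g_1\|_\infty\le1/2$, and let $m\ge2$ be an integer. There is $n_0=n_0(m,T)$, with $n_0\le m^{C_0}$ if $T\le4$, such that for each $n\ge n_0$ there are two models satisfying (C1), one with $(\beta,g)=(0,0)$ and one with $(\beta,g)=(0,g_1)$, for which the following hold.

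{\rm(i)} In both models $U_i\sim\nu^{\otimes T}$. Given $U_i$, the errors are a segment of a strictly stationary process with mean zero and all moments. Condition (C4) holds with $\kappa=C_0$ for every window length $2\le b\le\min(T,4)$.

{\rm(ii)} In both models, with probability $m/n$ and independently of $U_i$, individual $i$ belongs to a latent class whose errors are i.i.d.\ uniform on $[-1,1]$.

{\rm(iii)} The total variation distance between the two laws of the sample $(Y_i,U_i)_{i\le n}$ is at most $C_0m^{-1/2}$.
\end{theorem}

Take $\sigma_i=1$ on the class in (ii). Then $q_\sigma(r)\ge mr^2/(2n)$ for $r\le1$, so
\begin{equation}\label{subset}
r_n^\sigma\le C(d,s)\,(\log m/m)^{s/(2s+d)} .
\end{equation}
By (iii), however, a band with coverage $1-\alpha$ in both models contains both $0$ and $g_1$ with probability at least $1-2\alpha-C_0m^{-1/2}$. Its width is then at least $\|g_1\|_\infty$. Fix $g_1\ne0$ and $\alpha<1/2$, and let $m\to\infty$. The ratio of the width to $r_n^\sigma$ is unbounded for $T\le6$. For $T\le4$ we may take $m=\lfloor n^{1/C_0}\rfloor$, and the ratio is at least a power of $n$. Together with Corollary \ref{cor1} and Theorem \ref{thm2}, this gives the table in Section 1, for all sufficiently large fixed $\kappa$.

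\section{Examples and limitations}

Let $T\ge7$ and assume the conditions of Corollary \ref{cor1}. In the first two examples, $\sigma_i$ has a fixed law on $(0,\infty)$.

If $E\sigma_i^{-2}<\infty$, then $q_\sigma(r)\sim r^2E\sigma_i^{-2}$ as $r\to0$. For large $n$ the width is at most a constant times
\[
\Big(\frac{\log n}{nE\sigma_i^{-2}}\Big)^{s/(2s+d)} .
\]
This is the usual rate with the harmonic mean of the variances in place of their arithmetic mean. The arithmetic mean may be infinite.

If $P(\sigma_i\le x)\asymp x^a$ as $x\to0$, with $0<a<2$, then $q_\sigma(r)\asymp r^a$. The width is $O\{(\log n/n)^{s/(as+d)}\}$, which improves the usual exponent.

If $P(\sigma_i\le1)\ge m/n$, the width is bounded by a constant times the right side of (\ref{subset}), with no dependence on $n$. In all three cases the same band is used.

The band has two practical limitations: the pilot searches over very large nets, and the constants have not been optimized. Condition (C2) is a form of strict exogeneity and excludes lagged outcomes as regressors. Condition (C3) excludes deterministic regressors such as time dummies. Finally, for $T=5,6$ we have not determined the exact growth of the loss between the bounds of Theorems \ref{thm1} and \ref{thm3}.

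\section{Appendix: proofs of the main results}

Throughout, $C_0$ denotes absolute constants. In Lemmas \ref{lem1} and \ref{lem2} and the proof of Theorem \ref{thm1}, $C$ and $1/c$ denote positive quantities bounded by $C'\lambda^{-C'}$, where $C'$ depends only on $(p,d,s,L,\kappa)$. They may change from line to line. Conditions (C1)--(C4) are preserved when the last periods are discarded, so in these proofs we take $T=2b-1\le7$.

The function $q(r)$ is nondecreasing, and $q(r)/r^2$ is nonincreasing. For $a>0$ and $x\ge0$ put
\[
\ell_a(x)=\min(1,x^2/a^2)\,q\{\max(x,a)\}.
\]
Then $\ell_a$ is nondecreasing, $\ell_a(x)\le q(x)$ for $x>0$, and $\ell_a(Kx)\le K^2\ell_a(x)$ for $K\ge1$. Let $N(a)=\{v\in\R^T:|v-ae_b|\le\eps|a|\}$.

\begin{lemma}\label{lem1}
Assume (C2) and (C4). Let $a\ne0$ and $\delta\in\R^T$ be functions of $U_i$. Then $E\{F_a(V_i)\mid U_i\}\le1$, and each of
\[
E\{F_a(V_i+\delta)\mid U_i\},\qquad E\Big\{\sup_{v\in N(a)}F_a(V_i+\delta+v)^{-1}\,\Big|\,U_i\Big\}
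\]
is at most $1+n^{-1}-c\,q(|a|)+C\ell_{|a|}(|\delta|)$.
\end{lemma}

\begin{proof}
All expectations are conditional on $U_i$. The map $\phi$ is a combination of maps $y\mapsto\omega(y)^\vartheta y$ with $1\le\vartheta\le2$. Differentiation gives
\begin{equation}\label{der}
|\phi|^2\le\omega,\qquad|\nabla\omega|\le\omega,\qquad\|D\phi\|+\|D^2\phi\|\le C_0\omega .
\end{equation}
Since $\|Q_j\|\le1$, the same bounds hold with $(\psi,w)$ in place of $(\phi,\omega)$.

\emph{Step 1: mean and slope of the score.} Put $x=\eps V_i/a$. The vector $Q_jx$ is a function of $b-1$ consecutive increments. By (C2), all the $Q_jx$ have the law of one vector $W\perp\one$. Since $\phi(W)$ is a multiple of $W$,
\begin{equation}\label{mean}
E\psi(x)=b^{-1}E\,\one^\top\phi(W)=0 .
\end{equation}
Let $\bar w=Ew(x)=E\omega(W)$. By (C4), $\bar w\ge q(|a|/\eps)/\kappa\ge q(|a|)/\kappa$. Since $Q_je_b=Qe_j$,
\[
E\,\partial_b\psi(x)=b^{-1}\sum_jE\,e_j^\top D\phi(W)Qe_j=b^{-1}E\,{\rm tr}\{D\phi(W)Q\}.
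\]
For the map $y\mapsto\omega^\vartheta y$ and $y\perp\one$, this trace is $\omega^\vartheta\{b-1-2\vartheta(1-\omega)\}$. If $b=4$, the trace for $\phi$ is therefore $\omega(1+2\omega)\ge\omega$. If $b=3$, write $\eta=1/\log n\le1$. The trace is then
\[
2\omega^2-\omega^{2+\eta}+\eta\omega^{1+\eta}(1-\omega)\ge\eta\omega^{1+\eta}\ge\eta e^{-1}(\omega-n^{-1}),
\]
where we used $\omega^\eta\ge e^{-1}$ for $\omega\ge1/n$. In both cases the trace is nonnegative, and
\begin{equation}\label{slope}
E\,\partial_b\psi(x)\ge\lambda(\bar w-n^{-1}).
\end{equation}

\emph{Step 2: the case $\delta=0$.} By (\ref{mean}), $EF(x)=1-\lambda\eps^3\bar w/2\le1$. For $v\in N(a)$, the vector $v'=\eps v/a$ satisfies $|v'-\eps e_b|\le\eps^2$. By (\ref{der}) and Taylor's formula,
\begin{gather*}
w(x+v')\le e^{2\eps}w(x),\qquad\{F(x+v')-1\}^2\le C_0\eps^4w(x),\\
|\psi(x+v')-\psi(x)-\eps\partial_b\psi(x)|\le C_0\eps^2w(x).
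\end{gather*}
Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we get, uniformly in $v$,
\[
F(x+v')^{-1}\le1-\eps^2\psi(x)-\eps^3\partial_b\psi(x)+\tfrac12\lambda\eps^3w(x)+C_0\eps^4w(x).
\]
Fix $\eps_0\le\min\{1,1/(4C_0)\}$ for this $C_0$. By (\ref{mean}) and (\ref{slope}), the right side has expectation at most $1+n^{-1}-\lambda\eps^3\bar w/4$.

\emph{Step 3: a general shift $\delta$.} Let $y,y',e\in\R^b$ with $|y'-y|\le1$ and $|e|\le\rho$. Put $G(y)=\rho^2/(1+|y|^2+\rho^2)$. We claim that
\begin{equation}\label{pert}
|\phi(y'+e)-\phi(y')|+|\omega(y'+e)-\omega(y')|\le C_0\big\{\sqrt{\omega(y)G(y)}+G(y)\big\}.
\end{equation}
The function $\omega^{-1/2}$ is $1$-Lipschitz and at least $1$, so $\omega(y')^{-1/2}\ge\omega(y)^{-1/2}/2$. If $\rho\le\omega(y)^{-1/2}/4$, then $\omega\le16\omega(y)$ on the segment from $y'$ to $y'+e$. The left side of (\ref{pert}) is then at most $C_0\omega(y)\rho$, and $\omega(y)\rho^2\le2G(y)$. Otherwise $G(y)\ge1/17$ and the left side is at most $3$. This proves (\ref{pert}).

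Apply (\ref{pert}) in each window, with $y=Q_jx$, with $y'=Q_jx$ or $Q_j(x+v')$, and with $\rho=\eps|\delta|/|a|$. By (C4),
\[
EG(W)=E\,\frac{|\delta|^2}{a^2/\eps^2+S_i^2+|\delta|^2}\le\kappa\,\ell_{|a|}(|\delta|).
\]
Since $F\ge1/2$, adding $\delta$ increases each of the two expectations in Step 2 by at most
\[
C_0\big\{\sqrt{\bar w\,EG(W)}+EG(W)\big\}\le\lambda\eps^3\bar w/8+C\ell_{|a|}(|\delta|).
\]
The lemma follows from $\bar w\ge q(|a|)/\kappa$.
\end{proof}

Let $\theta$ be the true parameter and $\Delta=\mu_\theta-\mu_{\tilde\theta}$. Let $m_0$ be the smallest median of $\Delta$ under $\nu$, and put $\xi=\Delta-m_0$. Note that $|m_0|\le4L$.

\begin{lemma}\label{lem2}
Assume (C1)--(C4), and let $u\ge1$. With probability at least $1-2e^{-u}$, for all $a>0$ and $\zeta\in(0,1)$,
\begin{equation}\label{pilotbound}
n\int\ell_a(|\xi|)\,d\nu\le\zeta^2nq(a)+C\{(\zeta a)^{-\gamma}+u\}.
\end{equation}
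\end{lemma}

\begin{proof}
\emph{Step 1: the tests.} The sup-norm metric entropy of a $C^s$ ball at radius $r\le1$ is $O(r^{-\gamma})$ (Kolmogorov and Tikhomirov, 1959). Hence $D_k\le C2^{k\gamma}$. Also $\sum_k|\mathcal H_k|e^{-D_k}<1$. The first assertion of Lemma \ref{lem1} and Markov's inequality give $P\{\Gamma(\theta)>u\}\le e^{-u}$.

Let $G_k(h)=E[q(|a_i(h)|)\,1\{i\text{ is selected for }(k,h)\}]$. By Lemma \ref{lem1} with $\delta=0$ and independence,
\[
E\prod_{i\in I_1\ \rm selected}\ \sup_{v\in N(a_i(h))}F_{a_i(h)}(V_i+v)^{-1}\le\exp\{1-cnG_k(h)\}.
\]
So, with probability at least $1-e^{-u}$, for all $k$ and $h\in\mathcal H_k$,
\begin{equation}\label{power1}
\sum_{i\in I_1\ \rm selected}\ \inf_{v\in N(a_i(h))}\log F_{a_i(h)}(V_i+v)\ge cnG_k(h)-D_k-u-1 .
\end{equation}
Work on the intersection of these two events. For each $k$ choose $h_k\in\mathcal H_k$ within $2^{-k}$ of $\Delta$. If $i$ is selected for $(k,h_k)$, the vector $v=\Delta(U_i)-h_k(U_{i1})\one$ differs from $a_i(h_k)e_b$ by at most $\eps|a_i(h_k)|/3$ in each coordinate. As $T\le7$, we have $v\in N(a_i(h_k))$. Moreover, $Y_i-\mu_{\tilde\theta}(U_i)$ equals $V_i+v$ up to a multiple of $\one$. Combining (\ref{power1}) with $\Gamma(\tilde\theta)\le\Gamma(\theta)\le u$ gives
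\begin{equation}\label{Gk}
nG_k(h_k)\le C(2^{k\gamma}+u)\qquad\text{for all }k\ge0 .
\end{equation}

\emph{Step 2: enough individuals are selected.} Put $t_k=36\cdot2^{-k}/\eps$. We show that
\begin{equation}\label{design}
G_k(h_k)\ge c\int q(|\xi|)\,1\{|\xi|\ge t_k\}\,d\nu .
\end{equation}
Here $\Delta$ and $h_k$ are treated as fixed functions. Choose $x_0\ge0$ with $\nu(|\xi|\le x_0)\ge3/4$ and $\nu(|\xi|\ge x_0)\ge1/4$. Since $0$ is a median of $\xi$, each of $[-x_0,0]$ and $[0,x_0]$ contains $\xi$ with probability at least $1/4$. Each therefore has a subinterval of length at most $\eps x_0/12$ that contains $\xi$ with probability at least $1/(4\lceil12/\eps\rceil)$.

Write $\xi_t=\xi(U_{it})$. Consider the event that $|\xi_b|\ge\max(x_0,t_k)$ and that all the other $\xi_t$ lie in the subinterval on the side opposite to $\xi_b$. On this event
\[
|a_i(h_k)|\ge|\xi_b|-2\cdot2^{-k}\ge|\xi_b|/2,
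\]
and the left side of (\ref{select}) is at most $\eps x_0/12+3\cdot2^{-k}\le\eps|\xi_b|/6$. Thus $i$ is selected and $q(|a_i(h_k)|)\ge q(|\xi_b|)/4$. By (C3),
\[
G_k(h_k)\ge c\int q(|\xi|)\,1\{|\xi|\ge t_k\}\,1\{|\xi|\ge x_0\}\,d\nu .
\]
Nondecreasing functions of $|\xi|$ are nonnegatively correlated, and $\nu(|\xi|\ge x_0)\ge1/4$. This proves (\ref{design}).

\emph{Step 3.} Take the smallest $k\ge0$ with $t_k\le\zeta a$, so that $2^{k\gamma}\le C\{1+(\zeta a)^{-\gamma}\}$. Use $\ell_a(|\xi|)\le\zeta^2q(a)$ where $|\xi|\le\zeta a$, and $\ell_a(|\xi|)\le q(|\xi|)$ elsewhere. Then (\ref{Gk}) and (\ref{design}) give (\ref{pilotbound}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.}
Fix $u\ge1$. Condition on the individuals in $I_1$, and suppose that (\ref{pilotbound}) holds. Put $g^*=g-m_0$, so that $\|g^*\|_{C^s}\le5L$ and $g^*-\int g^*=g$. For $i\in I_2$,
\begin{equation}\label{resid}
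R_i(f)=V_i+(\alpha_i+m_0)\one+\delta_i+(g^*-f)(Z_{ib})\,e_b,
\end{equation}
where $\delta_{ib}=X_{ib}^\top(\beta-\tilde\beta)$ and $\delta_{it}=\xi(U_{it})$ for $t\ne b$.

\emph{Step 1: the effect of the pilot error.} The last part of (C3) gives
\[
\int\ell_a(|\xi|)\,d\nu\ge\kappa^{-1}\ell_a(|\beta-\tilde\beta|/\kappa)\ge\kappa^{-3}\ell_a(|\beta-\tilde\beta|).
\]
Also $\ell_a(|\delta_i|)\le7\sum_t\ell_a(|\delta_{it}|)$. The density bounds in (C3) now show that, for every cube $J$ of volume $|J|$,
\begin{equation}\label{local}
P(Z_{ib}\in J)\ge|J|/\kappa,\qquad E\big[1\{Z_{ib}\in J\}\ell_a(|\delta_i|)\big]\le C|J|\int\ell_a(|\xi|)\,d\nu .
\end{equation}
For $k\ge0$, $J\in\mathcal J_k$ and $a=\pm\rho_k$, consider the products over $i\in I_2$ with $Z_{ib}\in J$,
\[
\Pi=\prod F_a(V_i+\delta_i),\qquad\Pi'=\prod\sup_{v\in N(a)}F_a(V_i+\delta_i+v)^{-1}.
\]
By Lemma \ref{lem1}, (\ref{local}) and (\ref{pilotbound}), both have expectation at most
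\[
\exp\Big[1-cn|J|q(\rho_k)+C|J|\big\{\zeta^2nq(\rho_k)+(\zeta\rho_k)^{-\gamma}+u\big\}\Big].
\]
Choose $\zeta^2=\min\{1/2,c/(2C)\}$, and use $c\rho_k^\gamma\le|J|\le\min(1,\rho_k^\gamma)$. The bound becomes
\[
\exp\{C_1u-c_1n\rho_k^\gamma q(\rho_k)\},
\]
where $C_1$ and $c_1$ are of the same kind as $C$ and $c$, and do not depend on $k$, $J$ or $u$. Since $\sum_k2|\mathcal J_k|e^{-E_k}<1$, Markov's inequality shows that, with conditional probability at least $1-2e^{C_1u-\tau}$,
\begin{equation}\label{good}
\max(\log\Pi,\log\Pi')\le E_k+\tau-c_1n\rho_k^\gamma q(\rho_k)\qquad\text{for all }k,\ J,\ a .
\end{equation}
Take $u=\tau/(C_1+1)$. The total failure probability is at most $4e^{-u}$, a bound that is trivial if $u<1$.

\emph{Step 2: coverage.} By (\ref{resid}), the statistic in (\ref{tests}) at $f=g^*$ equals $\log\Pi$. So (\ref{good}) gives $g^*\in\widehat{\mathcal F}$, and the band covers $g$.

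\emph{Step 3: width.} Let $f\in\widehat{\mathcal F}$ with $f\ne g^*$, and choose $k$ with $\rho_{k+1}<\|g^*-f\|_\infty\le\rho_k$. Let $J\in\mathcal J_k$ contain a maximizer of $|g^*-f|$, and let $a=\pm\rho_k$ have the sign of $g^*-f$ there. By (\ref{osc}), $|g^*-f-a|\le\eps\rho_k$ on $J$. So the last term of (\ref{resid}) belongs to $N(a)$ whenever $Z_{ib}\in J$. The statistic in (\ref{tests}) is therefore at least $-\log\Pi'$, and (\ref{good}) gives
\[
n\rho_k^\gamma q(\rho_k)\le2(E_k+\tau)/c_1\le C\{\tau+\log_+(1/\rho_k)\}.
\]
Put $r=r_n(\tau)$. If $r<1$ and $\rho_k>r$, the left side is at least $(\rho_k/r)^\gamma\{\tau+\log(1/r)\}$, so $\rho_k\le Cr$. The same conclusion is immediate if $\rho_k\le r$, or if $r=1$, since $\rho_k\le10L$. Thus $\|f-g^*\|_\infty\le Cr$ for every $f\in\widehat{\mathcal F}$, and the width of the band is at most $4Cr$. Since $1/\lambda$ equals $9$ or $9\log n$, the theorem follows. \hfill$\Box$

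\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
Write $r=r_n^\sigma$. By continuity, $nr^\gamma q_\sigma(r)\le\log(e/r)$. Let $K\ge e$ be a large constant and $k=\lceil Kr^{-1/s}\rceil$. Divide $[0,1]^d$ into $M=k^d$ equal cubes. Fix a smooth function $\chi$ supported inside the unit cube, with $\int\chi=0$ and $\|\chi\|_\infty=1$, and let $\chi_J$ be its rescaled copy on the cube $J$. For a small $c_0=c_0(d,s,L)\le1$ and $a=c_0k^{-s}$, all the functions $a\sum_J\pm\chi_J$ belong to $\mathcal G$. We have $c_0(2K)^{-s}r\le a\le r$ and
\begin{equation}\label{info}
nq_\sigma(a)/M\le K^{-d}\log(e/r)\le K^{-d}\max(1,1/\gamma)\log M .
\end{equation}

Choose the signs independently and uniformly. An estimator with error less than $a$ determines all of them. Given the regressors and the $\sigma_i$, the data in different cubes are independent. The smallest error probability for the sign of $J$ is $1-\Phi(I_J^{1/2})\ge e^{-I_J}/C_0$, where $\Phi$ is the standard normal distribution function and
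\[
I_J=\sum_iI_{iJ},\qquad I_{iJ}=a^2\sigma_i^{-2}\sum_t\chi_J(Z_{it})^2 .
\]
The probability of finding all the signs is thus at most $Ee^{-\Xi/C_0}$, where $\Xi=\sum_Je^{-I_J}$.

For $J\ne J'$ put $v=E(1-e^{-I_{1J}})$ and $v'=E(1-e^{-I_{1J}})(1-e^{-I_{1J'}})$. These do not depend on the cubes. An individual visits $J$ with probability at most $T/M$, and visits both cubes with probability at most $T^2/M^2$. Also $E\min(1,Ta^2/\sigma_1^2)\le2Tq_\sigma(a)$. Hence
\[
v\le2T^2q_\sigma(a)/M,\qquad v'\le2T^3q_\sigma(a)/M^2 .
\]
For large $K$ we have $v\le1/2$, and (\ref{info}) gives $E\Xi=M(1-v)^n\ge Me^{-2nv}\ge M^{1/2}$. Moreover,
\[
\frac{{\rm Var}\,\Xi}{(E\Xi)^2}\le\frac1{E\Xi}+\frac{(1-2v+v')^n}{(1-v)^{2n}}-1\le M^{-1/2}+e^{4nv'}-1\le M^{-1/2}+M^{1/M}-1 .
\]
Since $M\ge K^d$, Chebyshev's inequality gives $Ee^{-\Xi/C_0}\le1/4$ for large $K$. The statement about bands follows by taking the midpoint of the band as an estimator. \hfill$\Box$

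\medskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
Deleting the last period preserves (i)--(iii), so it suffices to treat $T=4$ and $T=6$. Write $N=T-1=2k+1$, where $k\in\{1,2\}$. We drop the index $i$ and specify the law of $(\alpha,V)$ given $U$. The two models are indexed by $h\in\{0,1\}$, with $g=hg_1$.

For nonnegative integrable functions let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Recall that $H$ is a metric and that $H^2(\sum f_j,\sum f_j')\le\sum H^2(f_j,f_j')$. A \emph{segment} of a vector is a block of consecutive coordinates.

\emph{Step 1: subspaces of dimension at most two.} Put $\delta_t=g_1(Z_{t+1})-g_1(Z_t)$ for $t\le N$, so that $|\delta_t|\le1$. Write $\delta^{(j)}=(\delta_1,\dots,\delta_j)$. The vector $\delta$ has $k+1$ segments of length $k+1$. These $k+1$ points of $\R^{k+1}$ lie in an affine hyperplane. Choose a unit normal $l$ to such a hyperplane, measurably in $U$. For $1\le j\le N$ let
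\[
\Lambda_j=\{x\in\R^j:\text{ every segment of $x$ of length $k+1$ is orthogonal to }l\}.
\]
The shifted copies of $l$ are linearly independent, so $\dim\Lambda_j=\min(j,k)$. Let $\Sigma_j=\{x\in\R^j:{\rm dist}(x,\Lambda_j)\le7\}$. Two facts follow from the definitions.

(a) For $j\le j'$, every segment of length $j$ of an element of $\Sigma_{j'}$ belongs to $\Sigma_j$.

(b) Any two segments of $\delta$ of length $j$ differ by an element of $\Lambda_j$ of norm at most $5$.

\emph{Step 2: large densities that are nearly invariant.} We choose radii $B_j<R_j$ in the order $j=N,N-1,\dots,1$. With a large absolute constant $C_*$, let
\[
B_N=C_*m,\qquad B_j=C_*mB_{j+1}^2R_{j+1}^5 .
\]
Let $\varphi_j$ be the radial function on $\Lambda_j$ that equals $1$ for $|x|\le B_j$ and $0$ for $|x|\ge R_j$. In between, it is linear in $|x|$ if $\dim\Lambda_j=1$, and linear in $\log|x|$ if $\dim\Lambda_j=2$. Then $\int|\nabla\varphi_j|^2$ equals $2/(R_j-B_j)$ or $2\pi/\log(R_j/B_j)$, respectively. Choose $R_j$ to make this integral equal to $(mB_j)^{-2}$. This is the only step that needs $k\le2$.

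With $P_j$ the orthogonal projection onto $\Lambda_j$, define
\[
M_j(x)=mB_j^2\,\varphi_j(P_jx)^2\,1\{x\in\Sigma_j\},\qquad x\in\R^j .
\]
The function $M_j$ depends on $U$ only through a rotation, so $\int M_j$ does not depend on $U$. The bound $\|\varphi_j(\cdot-v)-\varphi_j\|_2\le|v|\,\|\nabla\varphi_j\|_2$ gives
\begin{equation}\label{shift}
H^2\{M_j,M_j(\cdot-v)\}\le C_0/m\qquad\text{for }v\in\Lambda_j,\ |v|\le5 .
\end{equation}
Call a function $\mu\ge0$ on $\R^j$ \emph{small} if $\sup\mu\le B_j$, $\int\mu\le B_j$, and $\mu$ vanishes outside $\Sigma_j\cap\{|x|\le B_j\}$. On that set $M_j=mB_j^2$. Hence, for small $\mu$,
\begin{equation}\label{swamp}
\mu\le M_j,\qquad H^2(M_j+\mu,M_j)\le\int_{\mu>0}\mu^2/M_j\le1/m .
\end{equation}

\emph{Step 3: the population.} Let $n_0=\lceil m+11\sum_j\int M_j\rceil$. If $k=1$, all the radii are bounded by fixed powers of $m$, and so is $n_0$. Let $n\ge n_0$. A \emph{diffuse} variable is a Laplace variable with density proportional to $\exp\{-|y|/(nR_1)\}$, drawn independently of everything else. An individual belongs to one of the following classes, with probability equal to the stated weight divided by $n$.

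\begin{itemize}
\item The precise class has weight $m$. The $V_t$ are i.i.d.\ uniform on $[-1,1]$, and $\alpha$ is diffuse.
\item Class $j$, for $1\le j\le N$, has weight $11\int M_j$ and $\alpha=0$. Choose a phase uniformly from $\{0,\dots,10\}$. A \emph{run} of $j+1$ consecutive periods starts at each $t\in\mathbb Z$ congruent to the phase modulo $11$. The first error of each run and all errors outside the runs are diffuse. The $j$ increments within a run are $x-h\delta^{(j)}$, where $x$ has density proportional to $M_j$, independently for different runs.
\item The last class has the remaining weight. All the $V_t$ are diffuse, and $\alpha=0$.
\end{itemize}

Given $U$ and the class, the error process is strictly stationary and has all moments. Its conditional mean can be moved into $\alpha$ without changing $Y$ or the increments. So (ii) holds, and so does (i) apart from (C4).

\emph{Step 4: the two models are close.} Runs are separated by at least five periods, so the window $\{1,\dots,T\}$ meets at most one run. Let $I$ be the intersection. For the precise class let $I$ be the whole window. If there is no run, or if the intersection has fewer than two periods, put $I=\emptyset$. We split $n$ times the conditional law of $Y$ according to $I$.

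Suppose $|I|=j+1\ge2$. Use as coordinates the vector $x$ of the $j$ increments of $Y$ within $I$, and the vector $y$ of the values of $Y$ at the first period of $I$ and outside $I$. Given all the variables that are not diffuse, $y$ consists of independent diffuse variables, each shifted by at most $C_0R_1$. Let $\pi$ be their joint density without the shifts. The part corresponding to $I$ then has density
\begin{equation}\label{parts}
(M_j+\mu_{I,h})(x-hv_I)\,\pi(y)\,e^{O(1/n)},
\end{equation}
with an absolute constant in the $O(1/n)$. Here $v_I$ is the segment of $\delta$ within $I$ minus $\delta^{(j)}$, and $v_I\in\Lambda_j$ by (b).

The term $M_j$ in (\ref{parts}) comes from the one phase of class $j$ in which $I$ is a complete run. The term $\mu_{I,h}$ collects the runs of classes $j'>j$ that are cut by the window, and the precise class if $I$ is the whole window. We check that $\mu_{I,h}$ is small.

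For a cut run, $x-hv_I$ is a segment of a vector drawn from $M_{j'}$, plus $h$ times a difference of two segments of $\delta$. It lies in $\Sigma_j$ by (a) and (b). Its norm is at most $R_{j'}+12$, and its weighted density and mass are at most $C_0mB_{j'}^2R_{j'}^5$. For the precise class the norm is at most $3\sqrt5<7$, and the weighted density and mass are at most $m$. There are at most $45$ such contributions. So $\mu_{I,h}$ is small if $C_*$ is large.

The part with $I=\emptyset$ has density $\pi(y)e^{O(1/n)}$ times a weight that depends on neither $h$ nor $U$. Removing all the factors $e^{O(1/n)}$ costs at most $C_0/n\le C_0/m$ in $H^2$, because the total weight is $n$. By (\ref{shift}), (\ref{swamp}) and the triangle inequality, each of the boundedly many parts contributes at most $C_0/m$ to $H^2$ between the two models. Averaging over $U$, the two laws of $(Y,U)$ have squared Hellinger distance at most $C_0/(mn)$. The total variation distance between $n$-fold products is at most $\sqrt n$ times the Hellinger distance, and (iii) follows.

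\emph{Step 5: condition (C4).} Let $2\le b\le4$. Apply the same splitting to $\alpha\one+V$ on the window $\{1,\dots,b\}$. For $|I|=j+1\ge2$ the density is now
\[
(M_j+\mu)(x+h\delta^{(j)})\,\pi(y)\,e^{O(1/n)},
\]
where $\mu$ is small by the same check. By (\ref{swamp}), this is within an absolute factor of $M_j(x+h\delta^{(j)})\pi(y)$. Let $\bar y$ be $y$ minus its coordinate average. The quadratic forms $S^2$ and $|x|^2+|\bar y|^2$ both vanish exactly on constant vectors, so they agree up to an absolute factor. The contribution of $I$ to $nE\{r^2/(r^2+S^2)\mid U\}$ is therefore within an absolute factor of
\begin{equation}\label{c4}
\iint\Psi_y(|x-h\delta^{(j)}|)\,M_j(x)\,\pi(y)\,dx\,dy,\qquad\Psi_y(t)=\frac{r^2}{r^2+|\bar y|^2+t^2}.
\end{equation}

The shift $h\delta^{(j)}$ has norm at most $2$, and deleting it changes (\ref{c4}) by at most an absolute factor. For $|x|>4$ this holds pointwise. On $\{|x|\le4\}$ the function $M_j$ is constant. The integral of $\Psi_y$ over this ball, shifted or not, lies between its integrals over the centred balls of radii $2$ and $6$. These differ by a factor of at most $3^j$, since $\Psi_y$ is decreasing.

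Without the shift, (\ref{c4}) is invariant under rotations of $M_j$, so it does not depend on $U$. The contribution of $I=\emptyset$ is also within an absolute factor of a quantity that does not depend on $U$. Hence (C4) holds with an absolute constant. \hfill$\Box$

\end{document}
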